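# One Simulated Belief Path Suffices for Belief-Aware Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much is lost when an inventory problem with a $K$-component mixture forecast is solved with a single representative belief per period, and which belief this should be. The two classical candidates are the current posterior and a component sampled from it. We show that each can lose $\Omega(\sqrt H)$ against the Bayes-optimal policy over $H$ periods. We then analyze a third choice: simulate one future demand path, plan along the beliefs it generates, and solve again when the real forecasts have drifted from the simulated ones. Under a turnover condition, this polynomial-time policy loses only $O(H^{1/3}\log^{2/3}K)$, for arbitrary nonstationary components and with setup costs. With fewer solves, of order $n\ge\log K$, the loss is $O(\sqrt{H/n}\,\log K)$. We prove that this trade-off is optimal when $K\ge n^2$. Without setup costs, re-solving with the current posterior loses only $O(\log K)$ at every horizon.

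## 1 Introduction

Mixture forecasts turn inventory control into a dynamic program over beliefs, and the number of reachable beliefs grows exponentially with the horizon. Beck and Pham [1] keep $N$ medoids per period and bound the error by the clustering distortion. In their experiments the cost changes little between $N=20$ and $N=500$, even with $100$ components. This suggests studying the extreme case $N=1$. The distortion can then be of order one, so a useful guarantee has to come from re-solving.

Earlier results leave this case open. Error bounds for myopic policies [2, 3] exclude setup costs, and cost balancing with setup costs gives a factor of three [4]. Quasi-polynomial planners for partially observed problems need observability or decodability [5, 6]. Re-solving with the current posterior is consistent for i.i.d. inputs [7]. Posterior sampling and its refinements have guarantees of order $\sqrt H$ [8, 9, 10]. No comparison with a controller that knows the component can improve on that order, because the Bayes-optimal policy itself can be that far behind such a controller.

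Two earlier ideas are closest to ours. Min, Maglaras and Moallemi [10] introduced planning along sampled future beliefs, for bandits. Kolter and Ng [11] showed, for Dirichlet priors, that a frozen belief approaches Bayes-optimal values faster than the model can be learned. Infrequent re-solving is also familiar from revenue management [12] and batched bandits [13].

We make three contributions: **(1)** a policy with one representative belief per period whose loss against the Bayes optimum is $O(H^{1/3}\log^{2/3}K)$; **(2)** matching upper and lower bounds on the loss as a function of the number of solves; and **(3)** a proof that neither classical representative attains this rate, with a horizon-free bound that identifies cases in which the current posterior is sufficient. To our knowledge, (1) is the first polynomial-time guarantee below order $\sqrt H$ that allows setup costs and is uniform over mixtures with a given turnover.

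## 2 Problem Statement: Fixed Cost Inventory Control with Backlogging

We use the model of [1] for one product over periods $t=1,\dots,H$. Given the integer inventory $x_t\le I_{\max}$, the controller raises it to a level

$$y_t\in\mathcal Y(x_t)=\{\max(x_t,I_{\min}),\dots,I_{\max}\}.$$

Demand $d_t\in\{0,\dots,D\}$ is then observed, and $x_{t+1}=y_t-d_t$. The cost of a period is

$$c(x,y,d)=c_{\rm setup}\mathbf 1\{y>x\}+L(y,d),\qquad L(y,d)=c_{\rm hold}[y-d]^++c_{\rm backlog}[d-y]^+ .$$

Let $B$ be the largest one-period cost, and let $R=I_{\max}-I_{\min}$. We write $\operatorname{Gap}(\pi)$ for the expected total cost of a policy $\pi$ minus the minimum over all nonanticipating policies.

## 3 Belief-Aware Control with One Representative Belief

### 3.1 Mixture Demand and Belief Dynamics

A hidden component $k\in\{1,\dots,K\}$, with $K\ge2$, is drawn once from a known prior. Given $k$, demands are independent with known laws $p_{k,t}$. These laws are arbitrary, so they include the discretized truncated normals of [1].

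Let $\mathcal F_t$ be generated by $d_1,\dots,d_{t-1}$, and let $b_t$ be the posterior of $k$ given $\mathcal F_t$. The one-step forecast and the expected information gain are

$$P_t=\sum_k b_{t,k}\,p_{k,t},\qquad g_t=\sum_k b_{t,k}\,\mathrm{KL}(p_{k,t}\,\|\,P_t).\tag{1}$$

By the chain rule, the mutual information between the component and the demands is

$$\mathcal I=I(k;d_1,\dots,d_H)=\sum_t\mathbb E g_t\le\log K .$$

**Assumption 1 (Turnover).** Let $\mu_t$ be the smallest mean among $p_{1,t},\dots,p_{K,t}$. There is an integer $\tau\ge1$ such that the $\mu_t$ sum to at least $R+D$ over any $\tau$ consecutive periods.

We assume this throughout. We need no separation between components and no contraction of the belief update.

### 3.2 Three Choices of Representative

Take one belief $\beta_t$ for each remaining period, and put $Q_t=\sum_k\beta_{t,k}p_{k,t}$. The reduced program of [1] with $N=1$ is

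$$U_t(x)=\min_{y\in\mathcal Y(x)}\sum_dQ_t(d)\,\big[c(x,y,d)+U_{t+1}(y-d)\big],\qquad U_{H+1}=0.\tag{2}$$

This is an ordinary inventory problem with independent demands. At a solve in period $T$, we consider three choices.

- **Frozen belief.** Set $\beta_t=b_T$, the mean of the future beliefs. The $Q_t$ are then the current marginal forecasts.
- **Sampled component.** Draw $k'\sim b_T$, and let every $\beta_t$ be the point mass at $k'$.
- **Simulated path.** Draw $k'\sim b_T$, then draw demands $d'_T,\dots,d'_H$ from component $k'$. Set $\beta_t=b'_t$, the belief obtained by updating $b_T$ on $d'_T,\dots,d'_{t-1}$.

### 3.3 Lazy Re-Solving

Fix $\lambda\ge1$. The policy $\pi_\lambda$ solves (2) along a simulated path and follows the minimizers. Let $P'_t$ be the forecast under $b'_t$, and let $\delta_t=\mathrm{TV}(P_t,P'_t)$. Once the sum of the $\delta_t$ since the last solve exceeds $\lambda$, the policy draws a new path in the next period and solves again. The algorithm is listed in Appendix A.

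### 3.4 Theoretical Guarantees

**Theorem 1 (Simulated Path).** *The number $\nu$ of solves made by $\pi_\lambda$ and its gap satisfy*

$$\mathbb E\nu\le 2+64\,\mathcal I+20\Big(\frac{H\mathcal I^2}{\lambda^2}\Big)^{1/3},\qquad \operatorname{Gap}(\pi_\lambda)\le16B\tau\lambda\,\mathbb E\nu .$$

The choice $\lambda=1$ needs no tuning. Since also $\operatorname{Gap}\le BH$, it gives

$$\operatorname{Gap}(\pi_1)=O\big(B\tau\,H^{1/3}\log^{2/3}K\big).$$

For $\log K\le n\le H^{1/3}\log^{2/3}K$, the choice $\lambda=n^{-3/2}\sqrt H\log K$ gives

$$\mathbb E\nu=O(n),\qquad \operatorname{Gap}(\pi_\lambda)=O\big(B\tau\sqrt{H/n}\,\log K\big).\tag{3}$$

The improvement over $\sqrt H$ has a simple source. Two forecasts differ only if the beliefs differ and the plausible components disagree about demand. Each effect is of the order of the square root of the information gained, and the forecast error is their product.

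The frozen belief does better still when past orders are quickly forgotten.

**Theorem 2 (Frozen Belief).** *Suppose that (i) $c_{\rm setup}=0$, or (ii) every $p_{k,t}$ gives probability at least $1/\tau$ to $\{d>R\}$. Then solving (2) with the frozen belief in every period has gap $O(B\tau^4\mathcal I)$, uniformly in $H$.*

Both theorems are proved in Appendix B.

## 4 Hard Instances

### 4.1 Setup

A *schedule* assigns to each remaining period a map from inventory to a feasible level. A time-dependent $(s,S)$ rule is an example. A *scheduled policy* chooses a schedule at each solve and follows it until the next solve. It may randomize, use the whole model and history, and choose its solve times adaptively. Every policy built on (2) is scheduled.

A *marginal policy* knows the costs and sees past demands, together with all marginal forecasts $\Pr(d_s\in\cdot\mid\mathcal F_u)$, $s\ge u$, issued so far. It has no other access to the mixture, but may use this information in any way. This class contains the frozen-belief policy under every re-solving rule based on these data.

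### 4.2 Results

**Theorem 3 (Optimal Trade-off).** *There are absolute constants $c_0>0$ and $K_0$ such that the following holds. If $K\ge K_0$ and $\log K\le n\le\min(\sqrt K,c_0H)$, there is an instance with $B=1$ and $\tau=8$ on which every scheduled policy with at most $n$ expected solves has gap at least $c_0\sqrt{H/n}\,\log K$.*

Thus (3) is tight in this range. In particular, for large $H$ and $H\le K\le e^{c_1H}$ with $c_1=c_0^{3/2}$, the minimax value of gap plus expected solves is $\Theta(H^{1/3}\log^{2/3}K)$.

**Theorem 4 (Classical Representatives).** *The following hold with $B$ and $\tau$ bounded by absolute constants.*

*(a) For each $r$ there is a family of instances with $H=r(2r+5)$, $K=r+1$ and common costs such that every marginal policy has gap at least $r/25-O(1)$ on some member.*

*(b) For each $H\ge2$ there is an instance with $K=2$ on which the sampled-component policy has gap $\Omega(\sqrt H)$, for any solve times determined by the observed demands.*

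In (a), marginal forecasts cannot distinguish a small sure drift from a small chance of a large change. With setup costs, only the first should affect the timing of orders. The proofs are in Appendix C. The demand laws for Theorem 3 are discretized truncated normals, and those for Theorem 4 are limits of such laws.

## 5 Conclusion and Future Work

One simulated belief per period brings inventory control within $O(H^{1/3}\log^{2/3}K)$ of the Bayes optimum, with an optimal number of solves. As in [1], the mixture is assumed to be correctly specified. Theorem 3 counts solves and needs many components. It leaves open the best rate for fixed $K$, and whether an efficient policy with more solves can beat the exponent $1/3$ under setup costs.

## A Supplementary Material and Technical Details

**Algorithm 1 (Simulated-Path Control).** For $t=1,\dots,H$:

1. If $t=1$ or $\text{drift}>\lambda$, simulate $b'_t,\dots,b'_H$ starting from $b_t$, solve (2) along this path, and set $\text{drift}=0$.
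2. Raise the inventory to the stored minimizer for $(t,x_t)$.
3. Add $\mathrm{TV}(P_t,P'_t)$ to $\text{drift}$.
4. Observe $d_t$ and update $b_t$ by Bayes' rule.

Each solve takes $O(HD(K+R))$ arithmetic operations.

## B Theoretical Analysis and Proofs

We prove two lemmas and then the upper bounds. We write $\operatorname{osc}f=\max f-\min f$.

### B.1 Stability Properties

**Bounded Effect of the Starting Inventory.** The proof of Theorem 1 uses the inventory dynamics only through the following lemma.

**Lemma 1 (Span).** *For any beliefs $\beta_t$, the solution of (2) satisfies $\operatorname{osc}U_t\le2B\tau$.*

*Proof.* Starting at $t$, let $\zeta$ be the number of periods until cumulative demand reaches $R$ or the horizon ends. Demand in these periods totals at most $R+D$. Each $Q_s$ has mean at least $\mu_s$. Optional stopping and Assumption 1 therefore give $(R+D)\,\mathbb E\lfloor\zeta/\tau\rfloor\le R+D$, and hence

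$$\mathbb E[\zeta+1]\le2\tau.\tag{4}$$

Let $y'_s$ be the optimal levels from a starting inventory $x'$. From another inventory $x$, use $y_s=\max(x_s,y'_s)$. This system orders nothing until $y_s=y'_s$, and afterwards the two systems coincide. Equality occurs by period $t+\zeta$, unless the horizon has ended. The costs differ in at most $\zeta+1$ periods, so $U_t(x)\le U_t(x')+2B\tau$. □

**Second-Order Forecast Error.** Let $h(b,b')^2=\sum_k(\sqrt{b_k}-\sqrt{b'_k})^2$. Recall that $h$ is a metric and that $h^2\le\mathrm{KL}$. The next lemma combines Pinsker's inequality with a classical Hellinger bound on differences of means [14].

**Lemma 2 (Forecast Error).** *Let beliefs $b,b'$ have forecasts $P,P'$ and gains $g,g'$ in the same period, as in (1). If $h=h(b,b')\le1/2$, then*

$$\mathrm{TV}(P,P')\le\sqrt2\,h\,\big(\sqrt g+\sqrt{g'}\big).$$

*Proof.* Choose an event $A$ with $P(A)-P'(A)=\delta:=\mathrm{TV}(P,P')$, and put $f_k=p_{k,t}(A)$. Let $\sigma^2$ and $\sigma'^2$ be the variances of $f$ under $b$ and $b'$. By Cauchy–Schwarz,

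$$\delta=\sum_k\big(\sqrt{b_k}-\sqrt{b'_k}\big)\big(\sqrt{b_k}+\sqrt{b'_k}\big)\big(f_k-P(A)\big)\le h\Big(\sigma+\sqrt{\sigma'^2+\delta^2}\Big)\le h(\sigma+\sigma'+\delta).$$

Thus $\delta\le2h(\sigma+\sigma')$. Pinsker's inequality gives $\sigma^2\le g/2$ and $\sigma'^2\le g'/2$. □

### B.2 Proof of the Main Result

An *epoch* consists of the periods governed by one solve. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the simulations drawn in periods up to $t$. The simulations use independent randomness, so $d_t$ has law $P_t$ given $\mathcal G_t$.

**Cost of an Epoch.** This step is a simulation-lemma argument [15]. Run the Bayes-optimal policy on the same demands. With $U$ taken from the solve that governs period $t$, put

$$e_t=c(x_t,y_t,d_t)+U_{t+1}(x_{t+1})-U_t(x_t).$$

Define $e_t^*$ in the same way along the optimal trajectory.

If $d_t$ had law $P'_t$, then by (2) $e_t$ would have mean zero and $e^*_t$ would have nonnegative mean. By Lemma 1, each has oscillation at most $3B\tau$ as a function of $d_t$. Therefore

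$$\mathbb E[e_t-e^*_t\mid\mathcal G_t]\le6B\tau\delta_t .$$

Within an epoch the $U$ terms telescope. Applying Lemma 1 at both ends, the cost difference over the epoch is at most $\sum(e_t-e_t^*)+4B\tau$. The $\delta_t$ of an epoch sum to at most $\lambda+1$. Hence

$$\operatorname{Gap}(\pi_\lambda)\le\big(6(\lambda+1)+4\big)B\tau\,\mathbb E\nu\le16B\tau\lambda\,\mathbb E\nu .$$

**Length of an Epoch.** Fix $0<\theta\le1/16$ and set $\ell=\lambda^2/(32\theta^2)$. Consider an epoch with first period $T$ and last period $T^+$. Let $S$ be the first $t\ge T$ at which the real path meets one of these conditions:

$$\text{(a) } t-T+1\ge\ell,\qquad\text{(b) }\sum_{s=T}^tg_s\ge\theta,\qquad\text{(c) }h(b_{t+1},b_T)^2\ge\theta,\qquad\text{(d) }t=H.$$

Define $S'$ in the same way for the simulated path.

Suppose $T\le t<\min(S,S')$. Both paths start at $b_T$, so $h(b_s,b'_s)\le2\sqrt\theta\le1/2$ for $T\le s\le t$. Lemma 2 and Cauchy–Schwarz give

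$$\sum_{s=T}^t\delta_s\le\sqrt2\cdot2\sqrt\theta\cdot2\sqrt{\ell\theta}=\lambda .$$

So the epoch does not end at $t$, and $T^+\ge\min(S,S')$.

Given everything before the draw at $T$, the real and simulated futures are independent and identically distributed. Thus $S\le S'$ with conditional probability at least $1/2$, and then $S\le T^+$. Call an epoch *productive* if $S\le T^+$. Summing over epochs, $\mathbb E\nu$ is at most twice the expected number of productive epochs.

**Counting Productive Epochs.** We count them by the condition met at $S$. Epochs are disjoint. So at most $H/\ell$ meet (a), at most one meets (d), and in expectation at most $\mathcal I/\theta$ meet (b).

For (c), note that $b_t$ is a martingale and $\mathbb E[\mathrm{KL}(b_{t+1}\|b_t)\mid\mathcal G_t]=g_t$. Hence, for $t\ge T$,

$$\mathbb E\big[\mathrm{KL}(b_{t+1}\|b_T)\mid\mathcal G_t\big]=\mathrm{KL}(b_t\|b_T)+g_t .$$

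Apply optional stopping at $\min(S,T^+)+1$, then Markov's inequality and $h^2\le\mathrm{KL}$. Given $\mathcal G_T$, the epoch is productive and meets (c) with probability at most

$$\theta^{-1}\,\mathbb E\Big[\sum_{s=T}^{T^+}g_s\,\Big|\,\mathcal G_T\Big].$$

Summed over epochs, this has expectation $\mathcal I/\theta$.

**Combining Bounds.** We obtain

$$\mathbb E\nu\le2+\frac{64H\theta^2}{\lambda^2}+\frac{4\mathcal I}{\theta}.$$

The choice $\theta=\min\{1/16,\ \tfrac14(\mathcal I\lambda^2/H)^{1/3}\}$ gives Theorem 1. If $\mathcal I=0$, let $\theta\to0$. □

### B.3 Proof of Theorem 2

Fix $t$, and write $\mathbb E_s$ for expectation given $\mathcal F_s$. Let $Q_s$ and $U_s$ come from (2) with $\beta_s=b_t$ for all $s\ge t$. Let $V_s$ be the Bayes-optimal cost-to-go, which is $\mathcal F_s$-measurable. For $I_{\min}\le y\le I_{\max}$, define

$$f_{s,d}(y)=L(y,d)+U_{s+1}(y-d),\qquad \tilde G_s(y)=\sum_dQ_s(d)f_{s,d}(y),$$

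$$G_s(y)=\mathbb E_s\big[L(y,d_s)+V_{s+1}(y-d_s)\big].$$

The difference $F_s=G_s-\tilde G_s$, with $F_{H+1}=0$, satisfies

$$F_s(y)=\mathbb E_s\big[(V_{s+1}-U_{s+1})(y-d_s)\big]+\sum_d(P_s-Q_s)(d)\,f_{s,d}(y).\tag{5}$$

The policy minimizes the setup cost plus $\tilde G_t$, so its excess in the Bellman equation for $V_t$ is at most $\operatorname{osc}F_t$. The gap is therefore at most $\sum_t\mathbb E\operatorname{osc}F_t$.

**Case (i).** Write $\nabla f(y)=f(y)-f(y-1)$. By backward induction, $G_s$ is convex, $\nabla V_s=(\nabla G_s)^+$ above $I_{\min}$, and $\nabla V_s=0$ elsewhere. The same holds for $\tilde G_s$ and $U_s$. Since $U_{s+1}$ is monotone, $f_{s,d}$ has total variation at most $2B+2B\tau\le4B\tau$.

Put $N_s(z)=\sum_{I_{\min}<y\le z}|\nabla F_s(y)|$, which is zero for $z\le I_{\min}$. Then (5) gives

$$N_s(z)\le\mathbb E_sN_{s+1}(z-d_s)+4B\tau\|P_s-Q_s\|_1 .$$

Also $\operatorname{osc}F_t\le N_t(I_{\max})$.

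**Case (ii).** Both $V_{s+1}$ and $U_{s+1}$ are constant below $I_{\min}$, and $\operatorname{osc}(V_{s+1}-U_{s+1})\le\operatorname{osc}F_{s+1}$. So (5) gives

$$\operatorname{osc}F_s\le\mathbb E_s\big[\mathbf 1\{d_s\le R\}\operatorname{osc}F_{s+1}\big]+3B\tau\|P_s-Q_s\|_1 .$$

**Combining Bounds.** Let $A_s$ be the event that $d_t,\dots,d_{s-1}$ sum to less than $R$ in case (i), or are all at most $R$ in case (ii). Since $P_t=Q_t$, iterating gives

$$\operatorname{osc}F_t\le4B\tau\sum_{s>t}\mathbb E_t\big[\mathbf 1_{A_s}\|P_s-Q_s\|_1\big].$$

Because $\sum_kb_{t,k}(p_{k,s}-Q_s)=0$, the $s$-th expectation equals

$$\sum_{(d_t,\dots,d_{s-1})\in A_s}\Big\|\sum_kb_{t,k}\Big(\prod_{u=t}^{s-1}p_{k,u}(d_u)-\prod_{u=t}^{s-1}Q_u(d_u)\Big)(p_{k,s}-Q_s)\Big\|_1.\tag{6}$$

Telescope the difference of products into $a=s-t$ terms. Each term has one factor $p_{k,u}-Q_u$, and its other factors form a product law of the kind used in (2).

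Under such a law, a window of $4\tau$ periods that avoids $u$ is compatible with $A_s$ with probability at most $1/2$. In case (i) this follows from (4) and Markov's inequality. In case (ii) the probability is at most $(1-1/\tau)^{4\tau}$. There are at least $a/(4\tau)-2$ disjoint windows of this kind. So (6) is at most

$$2^{2-a/(4\tau)}\sum_{u=t}^{s-1}\sum_kb_{t,k}\,\|p_{k,u}-Q_u\|_1\,\|p_{k,s}-Q_s\|_1 .$$

For $t\le u\le s$, the demand $d_u$ carries no more information about $k$ than $d_t,\dots,d_s$ together. Pinsker's inequality therefore gives

$$\sum_kb_{t,k}\|p_{k,u}-Q_u\|_1^2\le2\,\mathbb E_t\sum_{v=t}^sg_v .$$

Apply Cauchy–Schwarz and sum over $t$. The gap is at most

$$8B\tau\,\mathcal I\sum_{a\ge1}a(a+1)\,2^{2-a/(4\tau)}=O(B\tau^4\mathcal I).\qquad\square$$

## C Details of the Hard Instances

### C.1 Learning a Weak Sign

**Lemma 3.** *Let $\phi$ be a uniform sign. Given $\phi$, let $\xi_1,\xi_2,\dots$ be i.i.d. signs with mean $\Delta\phi$. Put $M_i=\mathbb E[\phi\mid\xi_1,\dots,\xi_i]$. Then $\mathbb EM_i^2\le2i\Delta^2$. If $i\Delta^2\le1$, then $\mathbb E|M_i|\ge\Delta\sqrt i/13$.*

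*Proof.* Given $\phi$, each $\xi$ has divergence at most $\Delta^2$ from a uniform sign. By Pinsker's inequality, $\mathbb EM_i^2\le2I(\phi;\xi_1,\dots,\xi_i)\le2i\Delta^2$.

Let $W=\xi_1+\dots+\xi_i$. Given $\phi$, its centered fourth moment is at most $3i^2$. So $\|W\|_4\le3\sqrt i$ when $i\Delta^2\le1$. Hölder's inequality gives

$$i\Delta=\mathbb E[WM_i]\le(\mathbb E|M_i|)^{1/2}(\mathbb EM_i^2)^{1/4}\|W\|_4 .$$

Hence $\mathbb E|M_i|\ge\Delta\sqrt i/(9\sqrt2)$. □

### C.2 Proof of Theorem 3

Take $I_{\min}=x_1=0$, $I_{\max}=D=1$, $c_{\rm setup}=0$ and $c_{\rm hold}=c_{\rm backlog}=1$. Put $u_t=2y_t-1$ and $\xi_t=2d_t-1$. The total cost is $(H-\Gamma)/2$, where $\Gamma=\sum_tu_t\xi_t$. Set

$$m=\lceil10^6n\rceil,\qquad\ell=\lfloor H/(2m)\rfloor,\qquad\Delta^2=\frac{\log K}{8H}.$$

For small $c_0$, the integer $\ell$ is large, $\Delta\le1/2$ and $\ell\Delta^2\le1$.

Form $m$ blocks of $2\ell$ periods. For $\phi\in\{\pm1\}^m$, let $\mathbb Q_\phi$ make the $\xi_t$ independent, with mean $\Delta\phi_j$ in block $j$ and mean zero in any remaining periods. All mean demands are at least $1/4$, so $\tau=8$ is valid. Let $\mathbb Q$ be the law when $\phi$ is uniform.

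**Choosing the Components.** We use a soft-covering argument (see [16]). Draw $K$ independent uniform sign vectors, and let $\mathbb P$ be the equal mixture of their laws. Bounding variances by second moments and using Lemma 3,

$$\mathbb E\,\chi^2(\mathbb P\|\mathbb Q)\le\frac1K\sum_\xi\frac{\mathbb E_\phi\mathbb Q_\phi(\xi)^2}{\mathbb Q(\xi)}=\frac{(1+\mathbb EM_{2\ell}^2)^m}{K}\le\frac{e^{2H\Delta^2}}K=K^{-3/4}.$$

Our instance is any draw with $\chi^2\le K^{-3/4}$.

Given $\phi$, the sum $\Gamma$ is a martingale with variance at most $H$ plus a term of size at most $H\Delta$. By Cauchy–Schwarz, every policy satisfies

$$|\mathbb E_{\mathbb P}\Gamma-\mathbb E_{\mathbb Q}\Gamma|\le K^{-3/8}(\sqrt H+H\Delta)\le2K^{-3/8}\sqrt{H\log K}.\tag{7}$$

We now work under $\mathbb Q$, where $\mathbb E[u_t\xi_t]=\Delta\,\mathbb E[u_t\phi_j]$ in block $j$.

**A Benchmark Policy.** In the first half of each block, the target level is $0$. In the second half, it is $1$ if $M_\ell>0$ and $0$ otherwise. The level used is the larger of the target and the inventory.

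After $i$ demands in the block, the level exceeds the target exactly when the block began with one unit and all $i$ demands were zero. The starting inventory is independent of $\phi_j$. So this event lowers $\mathbb E[u_t\phi_j]$ by at most

$$\Big(\frac{1+\Delta}2\Big)^i-\Big(\frac{1-\Delta}2\Big)^i\le i\Delta(3/4)^{i-1}\le2\Delta .$$

By Lemma 3, the benchmark has

$$\mathbb E_{\mathbb Q}\Gamma\ge m\ell\Delta^2\big(\sqrt\ell/13-4\big).\tag{8}$$

**Scheduled Policies.** Let $a_j$ be the $\mathbb Q$-probability of a solve in block $j$, and let $\bar a$ be the average of the $a_j$. There are at most $n$ expected solves under $\mathbb P$, so $\bar a\le10^{-6}+K^{-3/8}$.

Let $\tilde u_t$ be the action obtained by keeping the schedule in force in the first period of block $j$. Condition on that schedule and the starting inventory, which together are independent of $\phi_j$. The resulting inventory is a Markov chain. From any state it moves to $0$ with probability at least $1/4$, and its kernels under the two signs differ by $\Delta$ in total variation. Its laws under the two signs therefore differ by at most $\Delta\sum_{i\ge0}(3/4)^i=4\Delta$. Thus $\mathbb E[\tilde u_t\phi_j]\le4\Delta$.

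We have $u_t=\tilde u_t$ unless the block contains a solve. If $i\le2\ell$ of its demands have been seen, Cauchy–Schwarz and Lemma 3 give

$$\mathbb E[(u_t-\tilde u_t)\phi_j]=\mathbb E[(u_t-\tilde u_t)M_i]\le4\Delta\sqrt{a_j\ell}.$$

Summing over periods,

$$\mathbb E_{\mathbb Q}\Gamma\le8m\ell\Delta^2\big(1+\sqrt{\bar a\ell}\big).\tag{9}$$

**Combining Bounds.** For large $K$ and $\ell$, the bound (8) exceeds (9) by at least

$$m\ell^{3/2}\Delta^2/20\ge\sqrt\ell\,\log K/640=\Omega\big(\sqrt{H/n}\,\log K\big).$$

Since $n\le\sqrt K$, the error (7) is an $O(K^{-1/8})$ fraction of this amount. □

### C.3 Proof of Theorem 4(a)

Take $I_{\min}=0$, $I_{\max}=2$, $D=3$, $x_1=-1$, $c_{\rm hold}=1$ and $c_{\rm backlog}=c_{\rm setup}=3$. There are $r$ blocks, each with nominal demands

$$0,\ \underbrace{1,\dots,1}_{2r\text{ middle periods}},\ 1,0,1,3 .$$

Every block starts with negative inventory, so its first order is forced.

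An instance is given by parities $\alpha_1,\dots,\alpha_r$. Number the middle periods of each block from $1$ to $2r$. In block $j$, those of parity $\alpha_j$ are *risky* and the others are *safe*. Put $\epsilon=1/(5r)$, and let the prior on $\{1,\dots,r+1\}$ satisfy $\Pr(k>j)=(1+\epsilon)^{-j}$ for $0\le j\le r$. Under component $k$, demand is nominal with two exceptions:

- in blocks $j<k$, each risky period has demand $0$ independently with probability $\epsilon$;
- in block $k$, every safe period has demand $0$.

Any three consecutive periods include one with $\mu_t\ge4/5$, so $\tau=21$ is valid.

**The Forecasts Hide the Parity.** We have $\Pr(k=j)=\epsilon\Pr(k>j)$. The components $k\ge j$ agree before the middle of block $j$, so the posterior keeps this ratio until then. Risky and safe periods of block $j$ therefore have equal marginal forecasts. No other forecast issued by then involves $\alpha_j$. Hence the first level $y^0$ that a marginal policy chooses in block $j$ does not depend on $\alpha_j$.

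**Cost of a Block.** Let $v=(0,0,-2,-3)$ on $x=(-1,0,1,2)$. Backward induction through the last four periods of a block gives the minimum costs

$$(6,6,6,3),\quad(9,9,6,7),\quad(10,9,7,9),\quad(11,11,9,8)=11+v .$$

For middle periods, put $\rho(x,y,d)=c(x,y,d)-2d+v(y-d)-v(x)$. Its values are as follows.

| $(x,y)$ | $(-1,0)$ | $(-1,1)$ | $(-1,2)$ | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(1,1)$ | $(1,2)$ | $(2,2)$ |
|---|---|---|---|---|---|---|---|---|---|
| $d=1$ | 4 | 1 | 0 | 1 | 1 | 0 | 0 | 2 | 0 |
| $d=0$ | 3 | 2 | 2 | 0 | 2 | 2 | 1 | 4 | 2 |

The first period costs $3+y^0$. By telescoping, the block costs at least

$$13+2\sum d+X,\qquad X=\mathbf 1\{y^0=0\}+\sum\rho,$$

where both sums run over the middle periods. Equality holds if the last four periods are played optimally.

The *greedy* rule orders up to $2$ when $x\le0$ and otherwise orders nothing. A greedy move has $\rho=0$ if $d=1$, and $\rho=y$ if $d=0$. Every other move has $\rho\ge1$ if $d=1$.

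Under nominal demand, greedy levels alternate between $1$ and $2$. One choice of $y^0\in\{1,2\}$, which we call *correct*, puts level $1$ in the risky periods. The other puts level $2$ there.

**Blocks Before $k$.** Condition on $k>j$, the earlier demands and the policy's random seed. Let $Z$ count the zero demands in the middle of block $j$. Then $\mathbb EZ=1/5$, and $q=\Pr(Z\ge1)$ lies in $[9/50,\,1/5]$.

A benchmark that knows $\alpha_j$ chooses the correct $y^0$, plays greedily, and finishes the block optimally. It has $X\le2Z-\mathbf 1\{Z\ge1\}$, so $\mathbb EX\le2/5-q$.

Now consider the marginal policy. If $y^0=0$, or if the policy is not greedy along the path $Z=0$, then $\mathbb EX\ge1-q\ge2q$. Otherwise, on $\{Z\ge1\}$, $X$ is at least the level at the first zero. Thus $\mathbb EX\ge q$ always, and $\mathbb EX\ge2q$ unless $y^0$ is correct.

Averaging over $\alpha_j$ gives $\mathbb EX\ge3q/2$. This exceeds the benchmark's value by at least $5q/2-2/5\ge1/20$.

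**Combining Bounds.** If $k\le r$, the benchmark identifies $k$ within the first three periods of block $k$. It then plays optimally against the known remaining demand. By Lemma 1, from block $k$ on it pays at most $3B+2B\tau$ more than any policy. Finally, $\Pr(k>j)\ge e^{-1/5}>4/5$. The gap, averaged over uniform parities, is therefore at least $r/25-3B-2B\tau$. □

### C.4 Proof of Theorem 4(b)

Take $I_{\min}=x_1=0$, $I_{\max}=D=2$, $c_{\rm setup}=0$ and $c_{\rm hold}=c_{\rm backlog}=1$. Let $d_t=(3+\xi_t)/2$, with $\phi$ and $\xi_t$ as in Lemma 3 and $\Delta=1/(104\sqrt H)$. Then $\tau=4$ is valid.

Levels $1$ and $2$ are always feasible. For a sign $u$, level $(3+u)/2$ has expected cost $(1-\Delta\,\mathbb E[u\phi])/2$. After $i$ observations, choosing $u$ as the sign of $M_i$ gives $\mathbb E[u\phi]=\mathbb E|M_i|\ge\Delta\sqrt i/13$.

The sampled-component policy uses its most recently sampled sign. Given the demands, this sign has mean $M_{i'}$, where $i'\le i$ is determined by the first $i$ demands. Cauchy–Schwarz and Doob's inequality give

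$$\mathbb E[u\phi]=\mathbb E[M_{i'}M_i]\le2\,\mathbb EM_i^2\le4i\Delta^2\le\Delta\sqrt i/26 .$$

The gap is at least $\frac{\Delta^2}{52}\sum_{i<H}\sqrt i=\Omega(\sqrt H)$. □
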